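\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Two-Sided Matching Markets: A Dichotomy Theorem for the\\
Existence of Efficient and Envy-Free Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a one-sided matching market with cardinal utilities, the Hylland--Zeckhauser mechanism yields a Pareto-optimal and envy-free lottery. Tr\"obst and Vazirani gave two examples of two-sided markets in which no such lottery exists.

In this paper we settle the existence question for every two-sided model that is defined by a set $D\subseteq\mathbb{R}^2$ of utility pairs which a match may give to its two partners. Existence is guaranteed if and only if $D$ has at most two points or lies on a horizontal, vertical or decreasing line. Up to rescaling, these are the one-sided, the constant-sum and the symmetric dichotomous markets. For every other set $D$ of rational pairs, deciding existence is NP-complete.

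For $0/1$ utilities, and for symmetric utilities with three values that depend on the instance, it is even NP-hard to distinguish markets that have a solution from markets in which every Pareto-optimal lottery has envy by a factor above $n^{1/2-\epsilon}$. Here $n$ is the size of a side and $\epsilon>0$ is fixed. We also obtain NP-hardness for non-bipartite markets with symmetric utilities over any three rational values.
\end{abstract}

\section{Introduction}

Hylland and Zeckhauser (HZ) \cite{HZ} showed, by means of prices, that every one-sided matching market has an allocation which is Pareto-optimal and envy-free. Finding one is difficult: approximating an HZ equilibrium is PPAD-hard \cite{CCPY}, and so is finding any allocation with these two properties \cite{TV24}. Existence, however, is never in doubt, and it extends to far more general one-sided problems \cite{CT}.

Less is known when both sides have preferences. Bogomolnaia and Moulin \cite{BM} obtained a positive result for symmetric dichotomous utilities, and Roth, S\"onmez and \"Unver \cite{RSU} treated the non-bipartite analogue. The work closest to ours is that of Tr\"obst and Vazirani \cite{TV23}. They gave two markets with no Pareto-optimal and envy-free allocation, one with asymmetric $0/1$ utilities and one with symmetric utilities over $\{0,1,2\}$. In \cite{TV24} they recovered existence by weakening both requirements, using an equilibrium of Manjunath \cite{Man}.

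These examples leave two questions. Is there some other two-sided model in which the guarantee of HZ survives? And in models where it fails, can we recognize the markets that do have a solution? In this paper we answer both, for all models defined by restricting the utilities of a single match.

Call the two sides agents and jobs, and label each edge of the complete bipartite graph by the pair of utilities that its endpoints receive from it. A model is then a set $D$ of permitted labels. HZ corresponds to a horizontal line, symmetric utilities to the diagonal, and the setting of \cite{BM} to $\{(0,0),(1,1)\}$. The two examples of \cite{TV23} use three labels each. We prove that, up to rescaling, the only models with guaranteed existence are those of \cite{HZ} and \cite{BM} and the constant-sum model, in which every allocation is Pareto-optimal. Any three rational labels that do not fit one of these models make the existence problem NP-complete. This holds even if the labels are arbitrarily close to being one-sided or constant-sum. The statement has the form of Schaefer's dichotomy \cite{Sch}, except that on the easy side the answer is always yes. We also derive a polynomial inapproximability bound for envy and a hardness result for non-bipartite markets.

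We know of no earlier hardness result for this existence problem. For indivisible goods without lotteries, the analogous problem is $\Sigma_2^p$-complete \cite{KBKZ}. With lotteries, it is NP-hard to maximize welfare over Pareto-optimal and envy-free solutions in a general one-sided model, where such solutions always exist \cite{CHR}. Our first reduction borrows from \cite{TV23} the device of letting one participant's envy limit what all the others may hold.

\section{Our Results}

A \emph{market} has $n$ agents and $n$ jobs, together called \emph{participants}. The edge between agent $i$ and job $j$ has a \emph{label} $(u_{ij},w_{ij})$, where $u_{ij}$ is the utility of $i$ for $j$ and $w_{ij}$ is the utility of $j$ for $i$. An \emph{allocation} is a fractional perfect matching $x$. It \emph{uses} the edge $ij$ if $x_{ij}>0$. The \emph{bundle} of a participant is its row or column of $x$, and utilities are linear in bundles.

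An allocation is \emph{envy-free} (EF) if no participant strictly prefers the bundle of another participant on its side. For non-negative utilities, it is \emph{$\alpha$-EF} if no participant values such a bundle at more than $\alpha$ times its own. It is \emph{Pareto-optimal} (PO) if no allocation is at least as good for all $2n$ participants and better for one of them. A \emph{$D$-market} is a market all of whose labels lie in $D$.

\begin{theorem}\label{thm:main}
Let $D\subseteq\mathbb{R}^2$.
\begin{enumerate}
\item If $|D|\le 2$, or if $D$ lies on a line that is horizontal, vertical or of negative slope, then every $D$-market has an EF and PO allocation.
\item Otherwise, some $D$-market has no EF and PO allocation. If moreover $D\subseteq\mathbb{Q}^2$, then deciding whether a given $D$-market has one is NP-complete, and three fixed labels from $D$ suffice for hardness.
\end{enumerate}
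\end{theorem}

We use the standard characterization of Pareto optimality by weighted welfare (cf.\ \cite[Lemma 6]{TV24}), combined with LP duality. An allocation is PO if and only if there are \emph{weights} $\lambda_v>0$ and real \emph{prices} $p_v$ for the participants such that
\begin{equation}\label{eq:cert}
p_i+p_j\ \ge\ \lambda_iu_{ij}+\lambda_jw_{ij}\quad\text{on all edges, with equality on used edges.}
\end{equation}
We call $(\lambda,p)$ a \emph{certificate}.

Our reductions start from \emph{monotone formulas}. These are CNF formulas in which each clause has one to three literals, either all positive or all negative. Their satisfiability problem is NP-complete \cite{Gold}. We write $m$ for the number of clauses, so there are at most $3m$ variables. The reductions are given in Theorems~\ref{thm:one} and~\ref{thm:two}, and we first show that they suffice.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
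Neither EF nor PO is affected by exchanging the two sides, or by applying an increasing affine map to one coordinate of all labels.

\emph{Part 1.} If $D$ lies on a horizontal or vertical line, one side is indifferent and the theorem of \cite{HZ} applies. If $D$ lies on a line of negative slope, a positive combination of all utilities is constant. Then every allocation is PO, and the uniform one is EF.

This leaves $D=\{(0,0),(1,1)\}$, the case of \cite{BM}, for which we recall the argument. Among the allocations of maximum total utility, which are PO, take one that minimizes the sum of squared utilities. Suppose that agent $i$ envies agent $i'$. Then $i$ holds some job $j_0$ of value $0$ to it. Let $j$ be any job that $i$ likes and $i'$ holds. Trading a little of $j_0$ for $j$ cannot raise the total, so $i'$ likes $j$ and not $j_0$. Hence $i'$ has higher utility than $i$, and the trade merely moves utility from $i'$ to $i$. This lowers the sum of squares, a contradiction. The same argument applies to jobs.

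\emph{Part 2.} Choose three distinct points of $D$ that do not lie on a common horizontal, vertical or decreasing line. We claim that they can be brought into one of two forms:
\begin{align*}
\text{(I)}\quad & O=(0,0),\quad L=(1,b),\quad H=(a,1), && a\ge 0,\quad 0\le b<1;\\
\text{(II)}\quad & P=(1,0),\quad Q=(0,1),\quad M=(a,b), && a\ge b,\quad a+b>1.
\end{align*}
Suppose first that one point is coordinatewise at most the other two, and move it to the origin. The others, $X$ and $Y$, are non-negative, non-zero and not on the same axis. Say $X_2\le Y_2$. If $X_2<Y_2$ and $X_1>0$, rescaling gives (I) with $L=X$. If $X_2<Y_2$ and $X_1=0$, then $X_2>0$ and $Y_1>X_1$, so the same holds after exchanging the sides. If $X_2=Y_2$, this value is positive and $X_1\ne Y_1$, so exchanging the sides again gives (I).

Otherwise at least two of the points are minimal in the coordinatewise order. If exactly two are, the third lies strictly above the decreasing line through them. If all three are, then they are not collinear. In that case either the middle point lies above the line through the outer two, or an outer point lies above the line through the other two. So some point always lies strictly above a decreasing line through the other two. Rescaling, and exchanging the sides if necessary, gives (II).

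In case (I) apply Theorem~\ref{thm:one} with $\alpha=1$ and a large constant $B$. In case (II) apply Theorem~\ref{thm:two}. We obtain a $D$-market which has an EF and PO allocation if and only if the formula is satisfiable. An unsatisfiable formula gives non-existence, and for rational labels we get NP-hardness.

For membership in NP, guess a set of edges. Check by linear programming that it supports an EF allocation, and that the inequalities (\ref{eq:cert}) have a solution with all $\lambda_v\ge1$ which is tight on it.
\end{proof}

Both reductions follow the plan shown in Figure~\ref{fig:plan}. A certificate gives each participant a \emph{potential} $\phi$. On edges with one particular label, (\ref{eq:cert}) says that the agent's potential is at most the job's, with equality if the edge is used. We use envy to force high potentials at positive clauses and low potentials at negative clauses. We also force every clause to use an edge to one of its variables.

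\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1.7]
\foreach \name/\pos in {f/0,i/2,r/4}
  \node[circle,fill,inner sep=2pt,label=above:{$\name$}] (\name) at (\pos,0) {};
\foreach \name/\pos in {c/1,j/3,z/5}
  \node[circle,draw,inner sep=2pt,label=above:{$\name$}] (\name) at (\pos,0) {};
\draw[thick] (f)--(c);
\draw[thick] (i)--(j);
\draw[thick] (r)--(z);
\draw[thick,dashed] (c)--(i);
\draw[thick,dashed] (j)--(r);
\node at (0.5,-0.3) {\small positive clause};
\node at (2.5,-0.3) {\small variable};
\node at (4.5,-0.3) {\small negative clause};
\end{tikzpicture}
\caption{The skeleton of both reductions. Filled nodes are agents. If both dashed edges are used, then $\phi_f\le\phi_c=\phi_i\le\phi_j=\phi_r\le\phi_z$. The rest of the market forces $\phi_f>\phi_z$, so no variable can serve clauses of both kinds.}
\label{fig:plan}
\end{figure}

We describe markets in terms of \emph{types}. A type is a set of participants on one side, and labels depend only on the types of the endpoints. The \emph{flow} between two types is the sum of $x$ over the edges between them. The \emph{share} of a type in a bundle is the amount of that type which the bundle contains. When we construct an allocation, each flow is spread evenly over its edges.

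If an EF and PO allocation exists, we may assume that it and its certificate are constant on types. Indeed, members of a type have equal utilities by EF. Averaging over type-preserving permutations therefore preserves all utilities, and it preserves the linear conditions for EF. A certificate of the averaged allocation can then be averaged in the same way.

\subsection{Labels with a Common Worst Point}

\begin{theorem}\label{thm:one}
Let $O,L,H$ be as in (I) and let $B\ge\max\{4,2a\}$ be an integer. Given a monotone formula, one can construct in time polynomial in $B$ and $m$ an $\{O,L,H\}$-market with $n=O(Bm^2)$ such that the following hold.
\begin{enumerate}
\item If the market has a PO and $\alpha$-EF allocation, where $\alpha\ge1$ and $\alpha\left(b+\frac{3\alpha}{B-3}\right)<1$, then the formula is satisfiable.
\item If the formula is satisfiable, then the market has an EF and PO allocation.
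\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=1/B$, $T=4m$ and $W=6BT$. The market consists of the following types.
\begin{itemize}
\item Each variable $y$ has two agent types $i_y,i'_y$ of size $W$ and a job type $j_y$ of size $2W-17T$. Both agent types are joined to $j_y$ by the label $L$.
\item Each positive clause has an agent type $f$ of size $3$ and a single job $c$. The job $c$ is joined by $L$ to $f$, and to $i_y$ and $i'_y$ for every variable $y$ of the clause.
\item Each negative clause has an agent type $r$ of size $3$ and a single job $z$. The type $r$ is joined by $L$ to $z$, and to $j_y$ for every variable $y$ of the clause.
\item Each agent type $v$ listed so far has a \emph{guard}, consisting of a job type $h_v$ and an agent type $e_v$. We join $h_v$ to $v$ by $H$ and to $e_v$ by $L$. The sizes of $h_v$ and $e_v$ are $1$ and $B-3$ if $v$ belongs to a clause, and $12T$ and $2BT$ if $v$ belongs to a variable.
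\end{itemize}
If there are $S$ participants so far, add a dummy type to each side so that $n=3S$. All remaining edges have label $O$.

\paragraph{From an allocation to an assignment.}
Let $x$ be PO and $\alpha$-EF, with certificate $(\lambda,p)$. Here we do not assume that they are constant on types. Each dummy type has at least $2S$ members, so some edge between two dummies is used. Add a constant to the prices of all agents and subtract it from those of all jobs, so that these two dummies have price $0$. Every participant has an $O$-edge to one of them. Hence all prices are non-negative, and both ends of a used $O$-edge have price $0$.

Put $\phi_i=\lambda_i-p_i$ for agents and $\phi_j=p_j-b\lambda_j$ for jobs. On an $L$-edge, (\ref{eq:cert}) says that $\phi_i\le\phi_j$, with equality if the edge is used. Declare $y$ true if some agent of type $i_y$ or $i'_y$ has positive potential.

First let $v$ be the type $f$ or $r$ of a clause. We claim that no job's bundle consists entirely of type $v$. Some agent of type $e_v$ holds at most $1/(B-3)$ of the job $h_v$, which is the only job it values. So every agent holds at most $\alpha/(B-3)$ of $h_v$. The utility of $h_v$ is therefore at most $b+3\alpha/(B-3)<1/\alpha$. Since $h_v$ values a bundle consisting of type $v$ at $1$, the claim follows.

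Consider a positive clause. The three agents of type $f$ have non-$O$ edges to only two jobs. So one of them uses an $O$-edge and has potential equal to its weight, which is positive. Then $\phi_c>0$, so $p_c>0$ and $c$ uses no $O$-edge. By the claim, $c$ uses an edge to an agent of one of its variables. That agent has potential $\phi_c>0$, and the clause is satisfied.

Consider a negative clause. By the claim, $z$ uses an $O$-edge, so $\phi_z\le0$. Every agent of type $r$ therefore has $\phi\le0$, hence a positive price, and uses no $O$-edge. The jobs $z$ and $h_r$ cannot fill three bundles, so one of these agents uses a job of type $j_y$ for a variable $y$ of the clause. That job has $\phi\le0$. Then so does every agent of types $i_y$ and $i'_y$, and $y$ is false.

\paragraph{From an assignment to an allocation.}
Fix a satisfying assignment, and let each clause choose a variable that satisfies it. Define $x$ in four steps.
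\begin{enumerate}
\item Put $\rho$ on every edge between $f$ and $c$, between $r$ and $z$, and between $h_v$ and $v$ or $e_v$, for $v\in\{f,r\}$ in each clause.
\item The job $c$ takes its remaining $1-3\rho$ in equal parts from $i_y$ and $i'_y$, where $y$ is its chosen variable. Each agent of type $r$ takes its remaining $1-2\rho$ from the chosen $j_y$.
\item The rest of each $j_y$ is divided equally between $i_y$ and $i'_y$. Each $v\in\{i_y,i'_y\}$ fills up with $h_v$, and $h_v$ fills up with $e_v$.
\item What remains of the types $f$, $z$ and $e_v$ goes to dummies. The remaining dummies are matched to each other.
\end{enumerate}
Let $\eta\le3m$ be the flow from $j_y$ to clauses, and let $\gamma\le m/2$ be the flow from $v\in\{i_y,i'_y\}$ to clauses. The flow between $v$ and $h_v$ is $\frac{17}{2}T+\frac\eta2-\gamma\in[8T,9T]$. Consequently:
\begin{itemize}
\item the share $\sigma$ of $h_v$ in the bundle of $v$ lies in $[\rho,\frac32\rho]$;
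\item the share of $h_v$ in the bundle of $e_v$ lies in $[\frac32\rho,2\rho]$;
\item the share of $v$ in the bundle of $h_v$ is at least $\frac23$.
\end{itemize}
Also, every entry of $x$ is at most $\rho$, because each edge used after the first step has an endpoint in a type of size at least $B$.

Next we check that $x$ is EF. Dummies are indifferent, and the jobs of types $c$ and $j_y$ have their maximum utility. The types $f$ and $z$ and the guards in clauses have the entry $\rho$ on all their non-$O$ edges, so they envy nobody. Three cases remain.
\begin{itemize}
\item An agent of type $r$ has utility $1-\rho+a\rho$. It values the bundle of $e_r$ at $a\rho$. It values the bundle of a variable's agent or of another negative clause's agent at most $1-\rho$, and every other type's bundle at most $\rho$.
\item An agent of type $v\in\{i_y,i'_y\}$ has utility $1-\sigma+a\sigma$, where $1-\sigma\ge1-2\rho\ge\frac12$. It values the bundle of the other agent type of $y$ at $1-\sigma$, and that of a type $r$ at most $1-2\rho$. It values the bundle of $e_v$ at most $a(\sigma+\rho)\le a\sigma+\frac12$. In the remaining bundles it values only jobs $c$, whose total share is at most $\rho$.
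\item For such $v$, no agent holds more of $h_v$ than the agents of type $e_v$ do. A job of type $h_v$ has utility at least $\frac23$. The bundle of any other job type contains at most one of $v$ and $e_v$, with share at most $\frac12$.
\end{itemize}

Finally we give a certificate. Call the types $f,c$ and the types $i_y,i'_y,j_y$ of true variables \emph{high}. Call $r,z$ and the corresponding types of false variables \emph{low}. All of these get weight $1$. High agents and low jobs get price $0$, and low agents and high jobs get price $1+b$. No $L$-edge joins a high agent to a low job, and no used edge joins a low agent to a high job. So (\ref{eq:cert}) holds on the $L$-edges among these types.

For the guard $(h,e)$ of $v$, choose positive weights with $(1-b)\lambda_h-\lambda_e=p_v-a$, and set $p_e=0$ and $p_h=\lambda_e+b\lambda_h$. Then the edges from $h$ to $e$ and to $v$ are tight. Dummies get weight $1$ and price $0$. All prices are non-negative, and all users of $O$-edges have price $0$. Hence $x$ is PO.
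\end{proof}

\subsection{Labels with an Opposed Pair}

In case (II) there need not be a label that is worst for both sides, so we cannot separate gadgets by worthless edges. Instead we embed them in a large constant-sum market, which envy-freeness makes rigid.

Give each participant a \emph{color} in $\mathbb{Z}_4$. The \emph{default} label between an agent of color $k$ and a job of color $k'$ is $P$ if $k'-k\in\{0,1\}$, and $Q$ otherwise. Each side has one type of \emph{anchors} of each color, and all edges at anchors carry their default labels. A bundle is \emph{balanced} if colors $0$ and $2$ have equal shares in it, and so do colors $1$ and $3$. Under default labels, a balanced bundle is worth $\frac12$ to everyone.

\begin{lemma}\label{lem:anchors}
Suppose that each side has $N$ participants of each color, and that the total number $S$ of non-anchors is less than $N/4$. Then no anchor is envious if and only if all bundles are balanced. Moreover, an EF and PO allocation that is constant on types has a certificate, constant on types, in which all anchors have weight $1$ and price $\frac12$.
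\end{lemma}

\begin{proof}
If all bundles are balanced, anchors are indifferent among them. Conversely, suppose that no anchor is envious. Let $F_k(i)+\frac12$ be the value of agent $i$'s bundle to an agent anchor of color $k$, so that $F_{k+2}=-F_k$. Let $\delta_k=\max_iF_k(i)-\min_iF_k(i)$. For $k=0,1$, pair the agents of color $k$ with those of color $k+2$. For a pair $(i,i')$, the quantity $F_k(i)+F_{k+2}(i')$ is at least $-\delta_k$, and it equals $\delta_k$ if both are anchors. Hence
\[
\sum_i F_{\mathrm{color}(i)}(i)\ \ge\ (N-2S)(\delta_0+\delta_1).
\]
The analogous inequality holds for jobs. The two left-hand sides add up to $0$, because the coordinates of a default label add up to $1$. So each $F_k$ is constant. Its average is $0$, so $F_0=F_1=0$. This says that the agents' bundles are balanced, and the same follows for jobs.

For the second statement, let $X_{kk'}$ be the flow between agents of color $k$ and jobs of color $k'$. By balance it depends only on the parities of $k$ and $k'$, and
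\[
X_{00}+X_{01}=X_{00}+X_{10}=X_{10}+X_{11}=N/2 .
\]
So it depends only on the parity of $k'-k$, and for one parity it is at least $N/4>S$. All edges between anchors whose colors differ by that parity are therefore used.

Take a certificate that is constant on types. For $t\in\mathbb{Z}_4$, add up (\ref{eq:cert}) over the four pairs of anchor types with $k'-k=t$. The left side is always the sum of the eight anchor prices. The right side is the sum of the agent anchors' weights for $t=0,1$, and of the job anchors' weights for $t=2,3$. Equality holds for $t=0,2$ or for $t=1,3$, hence for all $t$. So all sixteen pairs are tight. The $P$-edges now show that all job anchors have one price, and the $Q$-edges show that all agent anchors have one price. Every anchor's weight is the sum of these two prices. Scaling the certificate and shifting prices between the sides completes the proof.
\end{proof}

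With the anchors normalized in this way, write $\pi_v=p_v-\frac12$. Everyone has a $P$-edge and a $Q$-edge to anchors, so
\begin{equation}\label{eq:pi}
\pi_v\ \ge\ \max\{0,\lambda_v-1\}\qquad\text{for all }v.
\end{equation}
Conversely, (\ref{eq:pi}) implies the inequality (\ref{eq:cert}) on every $P$-edge and $Q$-edge. Such an edge is tight if and only if
\begin{equation}\label{eq:tight}
\text{the endpoint with utility $1$ has $\pi=\lambda-1$, and the other endpoint has $\pi=0$.}
\end{equation}
Define the potentials of agents $i$ and jobs $j$ by
\[
\phi_i=a\lambda_i-\pi_i+b-1,\qquad \phi_j=\pi_j+b(1-\lambda_j).
\]
On an $M$-edge, (\ref{eq:cert}) then says that $\phi_i\le\phi_j$, with equality if the edge is used.

\begin{theorem}\label{thm:two}
Fix $P,Q,M$ as in (II). Given a monotone formula, one can construct in polynomial time a $\{P,Q,M\}$-market with $n=O(m^2)$ which has an EF and PO allocation if and only if the formula is satisfiable.
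\end{theorem}

\begin{proof}
Let $g=a+b-1>0$. Note that $a>\frac12$, that $a<1$ implies $0<b<1$, and that $b<0$ implies $a>1$. Fix $\tau\in(0,1]$ with
\begin{equation}\label{eq:tau}
a\tau>\tfrac12\qquad\text{and}\qquad 1-(1-b)\tau>\tfrac12,
\end{equation}
taking $\tau=1$ if $b\ge1$. For $b<1$ such a $\tau$ exists because $a>\max\{\frac12,1-b\}$. Let $d\ge6$ be a sufficiently large even constant. Both $d$ and the constants in $O(1/d)$ depend only on $a$, $b$ and $\tau$.

All non-anchors have color $0$ or $2$, which we call the \emph{signs} positive and negative. The default label is $P$ between equal signs and $Q$ between opposite signs. Types that are joined explicitly below are called \emph{partners}. All other edges carry their default labels.

\paragraph{The core.}
The following \emph{core types} encode the formula.
\begin{itemize}
\item Each variable has $d$ agent types and $d$ job types, called its \emph{ports}. They are positive and have size $md$. Each agent port is joined by $M$ to each job port of the same variable.
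\item Each positive clause has an agent type $f$ and a positive job type $c$, both of size $d$. We join $c$ by $M$ to $f$ and to all agent ports of the clause's variables. If $b<0$, the clause also has a \emph{payer}: a positive agent type of size $d-1$, joined to $c$ by $Q$.
\item Each negative clause has an agent type $r$ and a job type $z$, both of size $d$. We join $r$ by $M$ to $z$ and to all job ports of the clause's variables.
\end{itemize}
If $a<1$, then $f$ and $z$ are positive and $r$ is negative. If $a\ge1$, then $f$ and $z$ are negative and $r$ is positive.

\paragraph{Reservoirs and outlets.}
These will let core types complete their bundles, at either high or low potential, without causing envy. Fix a prime $q>d$. A \emph{reservoir} has a \emph{main} agent type of size $2m(d+2)$ and a \emph{main} job type of size $2md$ for each element of $\{1,\dots,d\}\times\mathbb{Z}_q$. A main type is positive if its first index is even, and negative otherwise. The agent type $(s,s')$ and the job type $(t,t')$ are \emph{neighbors} if $s'+t'\equiv st\pmod q$. Neighbors are joined by $M$ if $((s+t)\bmod d)<\tau d$, and by $Q$ otherwise.

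This is part of the usual incidence graph of points and lines over $\mathbb{Z}_q$. Each main type has exactly one neighbor with each first index. So it has $d/2$ neighbors of each sign, and it is joined by $M$ to $\lceil\tau d\rceil$ of its neighbors. Two main types have at most one common neighbor. In addition, each main agent type is joined by $Q$ to its own \emph{buffer}, a job type of the same sign and of size $md$.

To give a core type $v$ an \emph{outlet} of a given sign, create $d$ new reservoirs. In each of them, join $v$ to one main type of that sign on the side opposite to $v$. These $d$ main types form the outlet. The label is $M$, except that it is $Q$ when $v$ is a job type and $b<1$. Every port gets an outlet of each sign. If $a\ge1$, every other core type gets one outlet, of the sign opposite to its own.

Let $S=O(m^2)$ be the number of participants so far. Add anchors until each side has $N=(d+1)S$ participants of each color.

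\paragraph{From an allocation to an assignment.}
Let $x$ be EF, PO and constant on types, with a certificate as in Lemma~\ref{lem:anchors}. Let $v$ be a non-anchor. If its bundle contains an odd color, then it contains both odd colors, and $v$ uses both $P$ and $Q$. Otherwise each sign has share $\frac12$. Hence:
\begin{quote}
$(*)$ If $v$ uses no $P$-edge, half of its bundle consists of partners of its own sign. If $v$ uses no $Q$-edge, half of its bundle consists of partners of the opposite sign.
\end{quote}
We show that every $c$ uses a port and has $\phi_c\ge g$, and that every $r$ uses a port and has $\phi_r<g$.

First let $a\ge1$. By (\ref{eq:pi}) and (\ref{eq:tight}), an agent that uses $P$ has $\lambda\ge1$ and $\phi=(a-1)\lambda+b\ge g$. A job that uses $P$ has $0<\lambda\le1$ and $\phi=b(1-\lambda)$. This is less than $g$, since $g>0$ and $g\ge b$. Neither $f$ nor $z$ has a partner of its own sign, so both use $P$. Therefore $\phi_c\ge\phi_f\ge g$ and $\phi_r\le\phi_z<g$, and neither $c$ nor $r$ uses $P$. By $(*)$, half of each of their bundles consists of positive partners. For $r$ these are ports. For $c$ they are ports and possibly the payer. By balance the payer supplies a flow of at most $(d-1)/2<d/2$, so $c$ uses a port too.

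Next let $a<1$. A participant that uses both $P$ and $Q$ has $\lambda=1$ and $\pi=0$. Its potential is then $g$ if it is an agent and $0$ if it is a job. The type $f$ values a balanced bundle at $\frac12$ minus $1-a$ times the share of $c$. By EF, its own share of $c$ is at most the average over all agents, which is $d/(4N)<\frac12$. Since $b<1$, the same argument shows that the share of $r$ in the bundle of $z$ is less than $\frac12$. By $(*)$, both $f$ and $z$ use both $P$ and $Q$. So $\phi_c\ge\phi_f=g$ and $\phi_r\le\phi_z=0$.

Now $c$ has no negative partner, so it uses $Q$. As $\phi_c\ne0$, it does not use $P$. By $(*)$, half of its bundle consists of $f$ and ports. The types $f$ and $c$ have equal sizes, so the share of $f$ is less than $\frac12$, and $c$ uses a port. Similarly, $r$ has no negative partner, so it uses $P$, and as $\phi_r\ne g$ it does not use $Q$. Half of its bundle consists of $z$ and ports, and $z$ alone does not suffice.

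In both cases, declare a variable true if one of its agent ports has potential at least $g$. A port used by $c$ has potential $\phi_c\ge g$, so the positive clauses are satisfied. A port used by $r$ has potential $\phi_r<g$, which bounds the potentials of all agent ports of that variable. So the negative clauses are satisfied as well.

\paragraph{From an assignment to an allocation.}
Fix a satisfying assignment, and let each clause choose a variable that satisfies it. Every participant of even color will take half of its bundle from each sign.
\begin{enumerate}
\item The type $c$ takes its positive half in equal parts from the agent ports of its chosen variable. If $b<0$, it first takes a flow of $(d-1)/2$ from its payer, and takes only the remaining flow of $\frac12$ from the ports. The type $r$ takes its positive half in equal parts from the job ports of its chosen variable.
\item Each core type fills the rest of each half in equal parts from its outlet of that sign. If it has no such outlet, it uses the anchors of that sign.
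\item In each reservoir, start with a flow of $2m$ between every two neighbors. Each main agent type also sends $2m$ to its buffer and $2m$ to the job anchors of the opposite sign. This fills both halves of all main types.

We must make room for the flow $\varepsilon\le m/2$ that Step 2 placed between a core type $v$ and one main type $o$ of the reservoir. If $o$ is an agent type, reduce by $\varepsilon$ its flow to its buffer or to the anchors, whichever has the sign of $v$. If $o$ is a job type, reduce by $\varepsilon$ its flow to one neighbor with the sign of $v$. That neighbor sends $\varepsilon$ more to its buffer or to the anchors, whichever has the sign of $o$.
\item Buffers fill both halves with anchors. For each pair of signs, add flow between the corresponding agent and job anchors until the total flow between these signs is $N/2$. Each of the four pairs of odd-colored anchor types gets a flow of $N/2$.
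\end{enumerate}
The result is an allocation in which all bundles are balanced.

Let us show that it is PO. Put $\ell=0$ if $b<1$ and $\ell=b-\frac12$ if $b\ge1$, so that $b-1<\ell<g$. Assign the potential $g$ to the types $f$ and $c$, the payers and the ports of true variables. Assign $\ell$ to the other core types. The main types of a reservoir get the potential of the core type to which it is attached. Then $\phi_i\le\phi_j$ on all $M$-edges, with equality on the used ones.

Anchors and buffers get $\lambda=1$ and $\pi=0$. For the other types, the following values produce the assigned potential $\phi$ and satisfy (\ref{eq:pi}).
\[
\begin{array}{l|c|c}
 & \lambda & \pi\\ \hline
\text{agent types} & (\phi+1-b)/a & 0\\
\quad\text{except $r$, if $a<1$} & b/(1-a) & \lambda-1\\
\text{job types, if $b<1$} & 1+\phi/(1-b) & \lambda-1\\
\text{job types, if $b\ge1$} & 1 & \phi\\
\quad\text{except $z$, if $b\ge1$} & 1/(2b) & 0
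\end{array}
\]
It remains to check (\ref{eq:tight}) on used edges. The agents that use $P$ are the anchors, $f$, and $r$ when $a<1$; all have $\pi=\lambda-1$. The jobs that use $P$ are the anchors, the buffers and $z$; all have $\pi=0$. The only agents with $\pi\ne0$ are those of type $r$ when $a<1$, and they do not use $Q$. If $b<1$, all jobs have $\pi=\lambda-1$. If $b\ge1$, the only jobs that use $Q$ are anchors and buffers. Hence we have a certificate.

Finally we show that the allocation is EF. Anchors are not envious, by Lemma~\ref{lem:anchors}. Any other type values a balanced bundle at
\[
\frac12+\sum_{\text{partners }t}\big(\text{utility for }t-\text{default utility for }t\big)\cdot\big(\text{share of }t\big).
\]
The following bounds can be read off from the construction.
\begin{itemize}
\item[(a)] Non-anchors have total share at most $S/(N-S)=1/d$ in an anchor's bundle.
\item[(b)] A main agent type has share between $\frac{3}{2d}$ and $\frac{5}{2d}$ in the bundle of its buffer. Apart from this, a main type has share at most $1/d$ in every bundle.
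\item[(c)] The neighbors of a main type have total share at most $3/d$ in the bundle of any other type. The same holds for an outlet of a core type. This follows from (a) and (b), since any other non-anchor holds at most one of the types concerned.
\item[(d)] A core type has share at most $1/d$ in every bundle, except that $c$ and its payer hold more of each other. Clause types have total share at most $\frac1{2d}$ in the bundle of a port.
\end{itemize}
We now go through the types. The bundles of odd-colored anchors are worth $\frac12$ to everyone, and all the utilities below are at least $\frac12$. So we need only consider bundles with one half of each sign.

\emph{Main types.} Their utilities are $a\tau+O(1/d)$ for agents and $1-(1-b)\tau+O(1/d)$ for jobs. A main agent values its buffer below the default. When $b<0$, the outlets of $c$ and of its payer value these types no higher than the default. By (c) and (d), a main type therefore values any other type's bundle at most $\frac12+O(1/d)$. By (\ref{eq:tau}) it has no envy when $d$ is large.

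\emph{Buffers.} A buffer values a bundle at $\frac12$ plus the share of its main agent type. By (b), its own bundle is best.

\emph{Agent ports.} They use only $M$ and have utility $a$. To such a port, the positive half of another type's bundle is worth at most $\max\{a,1\}/2<a$. The negative half is worth $O(1/d)$ by (c).

\emph{Job ports.} If $b\ge1$, they have the maximum utility $b$. If $b<1$, their utility is $1-O(1/d)$ by (d). By (c) they then value any other type's bundle at most $\frac12+\frac12\max\{b,0\}+O(1/d)$, which is smaller for large $d$.

\emph{The payer and $c$, when $b<0$.} The payer has utility $a/2>\frac12$, and $c$ has utility $1-O(1/d)$. By (c) and (d), each values any other type's bundle at most $\frac12+O(1/d)$.

\emph{The types $f$, $r$, $z$, and $c$ when $b\ge0$.} They use the following labels, where $K=M$ if $b\ge1$ and $K=Q$ if $b<1$.
\[
\begin{array}{l|cccc|cccc}
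 & \multicolumn{4}{c|}{a<1} & \multicolumn{4}{c}{a\ge1}\\
 & f & c & r & z & f & c & r & z\\ \hline
\text{half of own sign} & P & M & P & P & P & M & M & P\\
\text{half of opposite sign} & Q & Q & M & Q & M & K & M & K
\end{array}
\]
In each half, this is a best label for the type among all its edges to that sign. So none of these types is envious.
\end{proof}

\subsection{Consequences}

Theorem~\ref{thm:main} shows in particular that the existence problem is NP-complete in both models of \cite{TV23}: for $0/1$ utilities, and for symmetric utilities over $\{0,1,2\}$. Letting $B$ grow in Theorem~\ref{thm:one} shows that allowing a large amount of envy does not remove the difficulty.

\begin{corollary}\label{cor:gap}
For every fixed $\epsilon>0$, it is NP-hard to distinguish markets that have an EF and PO allocation from markets in which no PO allocation is $n^{1/2-\epsilon}$-EF. This holds for $0/1$ utilities. It also holds for symmetric utilities over $\{0,1,R\}$, where the integer $R\le\sqrt n$ is part of the input.
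\end{corollary}

\begin{proof}
For an integer $R\ge3$, apply Theorem~\ref{thm:one} with $B=R^2+3$ and $\alpha=R/3$. For $0/1$ utilities take $a=b=0$. For symmetric utilities take $a=R$ and $b=1/R$, and multiply the utilities of all jobs by $R$. In both cases $\alpha(b+3\alpha/(B-3))\le\frac23$ and $R^2\le n=O(R^2m^2)$. With $R=(m+2)^k$ for a large enough constant $k$, we get $\alpha\ge n^{1/2-\epsilon}$.
\end{proof}

One might still hope for a two-sided equilibrium notion that always exists, and that is fair and efficient whenever the market permits. This too is unlikely, if equilibria can be verified efficiently.

\begin{corollary}
Let $D\subseteq\mathbb{Q}^2$ be as in Part 2 of Theorem~\ref{thm:main}. Suppose that a solution concept assigns to each $D$-market a non-empty set of rational allocations of polynomial size, and that membership in this set is in NP. Unless $\mathrm{NP}=\mathrm{coNP}$, there is a $D$-market which has an EF and PO allocation, but in which some solution is not both EF and PO.
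\end{corollary}

\begin{proof}
Both properties of a given allocation can be tested by linear programming. If there were no such market, a solution that fails the test would certify that no EF and PO allocation exists. The NP-complete existence problem would then lie in coNP.
\end{proof}

In a \emph{non-bipartite market} with symmetric utilities, any two of an even number of participants may be matched, and both then receive the same utility. An allocation is a lottery over perfect matchings. A participant envies another if it would gain in expectation by exchanging places with it.

\begin{corollary}
For any three distinct rational numbers, it is NP-hard to decide whether a non-bipartite market with symmetric utilities over these numbers has an EF and PO allocation.
\end{corollary}

\begin{proof}
Rescale the three numbers to $0$, $1$ and $R>1$. As in Corollary~\ref{cor:gap}, use Theorem~\ref{thm:one} with $a=R$ and $b=1/R$, now with a large constant $B$. Double the size of every type, and give utility $0$ to all pairs on the same side.

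Suppose the formula is satisfiable, and take the allocation of Theorem~\ref{thm:one} with all flows doubled. Its prices are non-negative, so (\ref{eq:cert}) holds on the new pairs too, and it remains PO. A participant that exchanges places with one on the other side keeps only the utility from their common edge. So the allocation remains EF.

Conversely, take an EF and PO allocation. By averaging, we may assume that it is constant on types. Consider the polytope of non-negative flows between types that exhaust all sizes, where flow within a type counts twice. For integral sizes its vertices are half-integral, so for even sizes they are integral. Every such flow therefore comes from a lottery that is constant on types. LP duality over this polytope gives weights and prices that satisfy (\ref{eq:cert}) on all pairs. The pairs within a type show that all prices are non-negative, so both ends of a used pair of utility $0$ have price $0$.

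For $v\in\{f,r\}$, the type $e_v$ holds a positive share of $h_v$, since otherwise it would envy someone who does. Thus $h_v$ has less than its maximum utility, and by EF neither $c$ nor $z$ is matched only with $v$. These are the facts on which the treatment of the clauses in Theorem~\ref{thm:one} rests, and its counting is unaffected by doubling. It yields a satisfying assignment.
\end{proof}

All our results concern exact Pareto optimality. We leave open which sets $D$ guarantee an envy-free allocation that is weakly Pareto-optimal, meaning that no allocation is strictly better for everyone. We also leave open the full classification for non-bipartite markets.

\end{document}
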